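\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Proof of the Herdability Criterion for Single-Leader Trees of Depth at Most Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear system is herdable if, from any initial condition, some input raises all its state variables above any given positive threshold. De Pasquale and Valcher characterized this property for signed, weighted, undirected trees with a single leader and with all followers within distance two of it. In this paper we give a short proof of their characterization. When the network is run in discrete time, each neighbor of the leader obeys a scalar recursion, namely Horner's rule for a polynomial whose coefficients are past values of the leader. Necessity is read off from this formula, and sufficiency follows by interpolation. The result holds in both continuous and discrete time, and in discrete time the proof yields an explicit input.
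\end{abstract}

\section{Introduction}

When the state variables of a model are concentrations, populations or shares of a vote, it is often enough to make all of them large, and their exact values do not matter. Ruf, Egerstedt and Shamma \cite{RufACC,Ruf} called a system \emph{herdable} when this can be done. In a network with both cooperative and antagonistic links the question is delicate, since an action that raises one agent may lower another.

In \cite{Ruf} herdability is expressed through the image of the controllability matrix, and directed out-branchings with a single input are analyzed. In \cite{SheCDC} sufficient conditions are obtained from the signs of walks, while \cite{SheKan} relies on graph partitions. More recently, \cite{PT} studies whether a given sign pattern admits some herdable choice of weights.

The work closest to ours is that of De Pasquale and Valcher. For a given weighted undirected tree with one leader, and with all followers at distance at most $2$ from it, they found necessary and sufficient conditions for herdability \cite[Proposition~14]{DV}. Their proof, which reappears in \cite[Proposition~11]{DVjournal}, is the only one we know of. It has four stages. The leader is removed by an induction on the blocks of the controllability matrix. The controllability matrix of the reduced pair is then computed and split into two parts. The first part is handled by a lemma on diagonal pairs, based on a left eigenvector, a reordering of the nodes and a Vandermonde factorization. The second is handled by returning to that factorization and examining the nonzero patterns of the columns of a further matrix.

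We prove the same result by solving one scalar recursion. In discrete time a leaf repeats the state of its parent, up to a factor, one step later. Each parent therefore receives an echo of its own state after two steps, and this gives a closed formula for every reachable state. The formula settles both implications and both layers of the tree, with no need to compute a controllability matrix or to study diagonal pairs.

The criterion is due to \cite{DV}, and so is the recognition that it rests on the invertibility of a Vandermonde matrix, which we use in the form of Lagrange interpolation. Regarding the states of the leaders as inputs is customary in network controllability \cite{Tanner,Rahmani}, and is an instance of the invariance of reachability under state feedback \cite{Kailath}. Our contribution is the short route to the criterion through the recursion.

In detail, Section~\ref{s2} recalls why it suffices to work in discrete time. Section~\ref{s3} notes that the leaders can follow any trajectory, which gives in passing the reduction result \cite[Proposition~7]{DV}. Section~\ref{s4} proves the criterion for trees, and Section~\ref{s5} contains the conclusions.

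\medskip
\textbf{Notation.} We write $[A]_{ij}$ for the entries of a matrix $A$, ${\rm Im}(A)$ for its image, and $x_i$ for the entries of a vector ${\bf x}$. The canonical vectors are ${\bf e}_1,{\bf e}_2,\dots$, and ${\bf x}\gg0$ means that ${\bf x}$ is \emph{strictly positive}, i.e., $x_i>0$ for all $i$. A nonzero vector is \emph{unisigned} if no two of its entries have opposite signs. For a symmetric $A\in\mathbb{R}^{n\times n}$, the undirected graph $\mathcal{G}(A)$ has nodes $1,\dots,n$, and an edge of weight $[A]_{ij}$ between $i$ and $j$ whenever $[A]_{ij}\neq0$.

\section{Herdability of general pairs $(A,B)$}\label{s2}

A pair $(A,B)$, with $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$, defines the continuous-time system $\dot{\bf x}=A{\bf x}+B{\bf u}$ and the discrete-time system
\begin{equation}\label{dt}
{\bf x}(t+1)=A{\bf x}(t)+B{\bf u}(t).
\end{equation}

\begin{definition}
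Either system is \emph{herdable} if, given any ${\bf x}(0)$ and any $h>0$, some input produces at some finite time a state whose entries are all at least $h$.
\end{definition}

We use one textbook fact about linear systems \cite{Kailath}. For both systems, the set of states that can be reached from ${\bf x}(0)={\bf 0}$ in finite time is the image of the controllability matrix
\[
\mathcal{R}(A,B):=\begin{bmatrix}B&AB&\cdots&A^{n-1}B\end{bmatrix}.
\]
This leads to the following form of \cite[Corollary~1]{Ruf}, which also allows us to speak of the herdability of the pair $(A,B)$.

\begin{proposition}\label{basic}
Either system is herdable if and only if \eqref{dt} can reach a strictly positive state from ${\bf x}(0)={\bf 0}$.
\end{proposition}

\begin{proof}
A herdable system reaches a strictly positive state from zero. Conversely, if an input leads from zero to ${\bf v}\gg0$, then $\gamma$ times that input adds $\gamma{\bf v}$ to the free response at the final time, and a large $\gamma$ meets any threshold. Finally, the two systems reach the same states from zero.
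\end{proof}

\section{Herdability of pairs $(A,B)$ with $m$ leaders}\label{s3}

Suppose that the first $m<n$ nodes, the \emph{leaders}, receive one input each, and that the others, the \emph{followers}, receive none:
\begin{equation}\label{blocks}
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
B=\begin{bmatrix}I_m\\0\end{bmatrix},\quad
{\bf x}=\begin{bmatrix}{\bf c}\\{\bf y}\end{bmatrix}.
\end{equation}
In \eqref{dt} the leaders' states ${\bf c}(1),{\bf c}(2),\dots$ can be prescribed at will, by choosing
\begin{equation}\label{input}
{\bf u}(t)={\bf c}(t+1)-B^\top A{\bf x}(t).
\end{equation}
This observation is all that Section~\ref{s4} needs from the present section. It also explains the reduction result of \cite{DV}, which we record for completeness.

\begin{proposition}[Proposition 7 in \cite{DV}]\label{reduction}
For $A$ and $B$ as in \eqref{blocks},
\[
{\rm Im}(\mathcal{R}(A,B))=\mathbb{R}^m\times{\rm Im}(\mathcal{R}(A_{22},A_{21})).
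\]
In particular, herdability of $(A,B)$ is equivalent to that of $(A_{22},A_{21})$.
\end{proposition}

\begin{proof}
If ${\bf x}(0)={\bf 0}$, then ${\bf y}(1)={\bf 0}$ and ${\bf y}(t+1)=A_{22}{\bf y}(t)+A_{21}{\bf c}(t)$. So ${\bf y}(T)$ is the state that $(A_{22},A_{21})$ reaches from zero under the arbitrary input ${\bf c}(1),\dots,{\bf c}(T-1)$, while ${\bf c}(T)$ can be chosen independently. The last claim follows from Proposition~\ref{basic}.
\end{proof}

\section{Herdability of pairs $(A,B)$ with $\mathcal{G}(A)$ a single-leader tree of depth at most two}\label{s4}

We adopt the setting of \cite[Proposition~14]{DV}.

\begin{assumption}\label{tree}
The matrix $A$ is symmetric, $\mathcal{G}(A)$ is a tree (in particular, it has no self-loops), and $B={\bf e}_1$. Every follower is at distance $1$ or $2$ from the leader, node $1$.
\end{assumption}

Let $\mathcal{F}_1$ be the set of neighbors of the leader. For $i\in\mathcal{F}_1$, let $\mathcal{C}_i$ be the (possibly empty) set of \emph{children} of $i$, namely its neighbors other than the leader. The sets $\mathcal{C}_i$ are disjoint and cover the followers at distance $2$. For $i\in\mathcal{F}_1$ and $k\in\mathcal{C}_i$, set
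\[
a_i:=[A]_{i1},\qquad b_k:=[A]_{ki},\qquad
\lambda_i:=\sum_{k\in\mathcal{C}_i}b_k^2 .
\]
The edge weights $a_i$ and $b_k$ are nonzero.

\begin{theorem}[Proposition 14 in \cite{DV}]\label{main}
Under Assumption~\ref{tree}, the pair $(A,B)$ is herdable if and only if the following hold for all $i,j\in\mathcal{F}_1$, not necessarily distinct, with $\lambda_i=\lambda_j$:
\begin{itemize}
\item[i)] $a_i$ and $a_j$ have the same sign;
\item[ii)] the weights $b_k$, $k\in\mathcal{C}_i\cup\mathcal{C}_j$, if any, all have the same sign.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{basic}, we must decide whether \eqref{dt} can reach a strictly positive state from zero. Set ${\bf x}(t)={\bf 0}$ for $t\le0$ and write $c(t):=x_1(t)$. By \eqref{input}, the values $c(1),c(2),\dots$ are arbitrary.

For $i\in\mathcal{F}_1$, every child $k\in\mathcal{C}_i$ satisfies $x_k(t)=b_kx_i(t-1)$. Hence
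\begin{equation}\label{horner}
\begin{aligned}
x_i(t)&=a_ic(t-1)+\sum_{k\in\mathcal{C}_i}b_kx_k(t-1)\\
&=a_ic(t-1)+\lambda_ix_i(t-2).
\end{aligned}
\end{equation}
This is Horner's rule: iterating it gives
\begin{equation}\label{state}
x_i(t)=a_i\,p_t(\lambda_i),\qquad
x_k(t)=b_ka_i\,p_{t-1}(\lambda_i),
\end{equation}
where the polynomial
\[
p_t(z):=c(t-1)+c(t-3)z+c(t-5)z^2+\cdots
\]
does not depend on $i$.

\smallskip
\emph{Necessity.} Let ${\bf x}(t)\gg0$ and $\lambda_i=\lambda_j=\lambda$. By \eqref{state}, both $a_i$ and $a_j$ have the sign of $p_t(\lambda)$, which gives i). By i) and \eqref{state}, every $b_k$ with $k\in\mathcal{C}_i\cup\mathcal{C}_j$ has the sign of $a_ip_{t-1}(\lambda)$, which gives ii).

\smallskip
\emph{Sufficiency.} Let $s$ be the number of distinct values among the $\lambda_i$. By i) and ii), the prescriptions
\[
f(\lambda_i)={\rm sign}(a_i),\qquad g(\lambda_i)={\rm sign}(a_ib_k),
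\]
for $i\in\mathcal{F}_1$ and $k\in\mathcal{C}_i$, never assign to $f$ or to $g$ two different values at one point. By Lagrange interpolation, they are met by polynomials $f$ and $g$ of degree less than $s$. Let $c(2s),c(2s-2),\dots,c(2)$ be the coefficients of $f$, and $c(2s-1),c(2s-3),\dots,c(1)$ those of $g$, constant terms first, and let $c(2s+1)=1$. Then $p_{2s+1}=f$ and $p_{2s}=g$. By \eqref{state}, the state at time $2s+1$ has entries $x_1=1$, $x_i=|a_i|$ and $x_k=|a_ib_k|$, so it is strictly positive.
\end{proof}

\begin{remark}
In \cite{DV} the conditions are written in terms of the blocks of $A$ determined by the three layers of the tree. If rows and columns are labeled by nodes, then $[A_{21}]_i=a_i$ and $[A_{23}A_{32}]_{ii}=\lambda_i$. The nonzero entries of $A_{32}({\bf e}_i+{\bf e}_j)$ are the $b_k$ with $k\in\mathcal{C}_i\cup\mathcal{C}_j$, doubled if $i=j$, so ii) says that this vector is zero or unisigned. The two statements therefore coincide. For a star centered at the leader all $\lambda_i$ vanish, and herdability amounts to all edges having one sign, which is \cite[Proposition~13]{DV}.
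\end{remark}

\begin{remark}\label{nonsym}
Symmetry only serves to evaluate the sum in \eqref{horner}. Starting from Assumption~\ref{tree}, replace the first row of $A$ and the child-to-parent weights $[A]_{ik}$, $k\in\mathcal{C}_i$, by arbitrary real numbers. The last expression for $x_i(t)$ in \eqref{horner} still holds with $\lambda_i:=\sum_{k\in\mathcal{C}_i}[A]_{ik}b_k$. Theorem~\ref{main} thus remains true, with the same proof, for these matrices and these $\lambda_i$.
\end{remark}

\begin{example}
Let $n=4$, $\mathcal{F}_1=\{2,3\}$, $\mathcal{C}_2=\emptyset$ and $\mathcal{C}_3=\{4\}$, with $a_2=1$ and $a_3=b_4=-1$. Since $\lambda_2=0$ and $\lambda_3=1$, the conditions of Theorem~\ref{main} hold. We may take $f(z)=1-2z$ and $g(z)=1$, so the leader must pass through the values $0,-2,1,1,1$. The resulting trajectory is
\[
\begin{bmatrix}{\bf x}(1)&\cdots&{\bf x}(5)\end{bmatrix}=
\begin{bmatrix}
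0&-2&1&1&1\\
0&0&-2&1&1\\
0&0&2&-1&1\\
0&0&0&-2&1
\end{bmatrix},
\]
and its last state is strictly positive.
\end{example}

\section{Conclusions}\label{s5}

The criterion of De Pasquale and Valcher for single-leader trees of depth at most two has been derived from the recursion \eqref{horner}. The recursion also gives a meaning to the sums of squares in the criterion: $\lambda_i$ is the gain of the echo that node $i$ receives from its children. Neighbors of the leader with equal gains move in proportion, while those with different gains can be steered independently. In deeper trees the echo is no longer a pure two-step delay, and that case is not addressed here.

\end{document}
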